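# Limits of Tube-based Control of Uncertain Non-Affine Agents with Held Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how narrow the tubes of a tube-based Model Predictive Control (MPC) scheme can be when the input is held between sampling instants. Each agent has $n$ states and $n$ inputs. Its dynamics are globally $L$-Lipschitz in the state, and the symmetric part of its input Jacobian is uniformly positive definite. Nikou and Dimarogonas showed that continuous feedback confines such an agent to a tube whose radius is proportional to the disturbance bound $\widetilde w$. We study the best radius attainable with a hold of length $\delta$, in the worst case over the dynamics and over nominal trajectories of speed at most $V$. For $n\ge2$, $L\delta\le5$ and $\widetilde w>0$, this radius equals $\widetilde w\delta+LV\delta^2$ up to absolute constants. In particular, it does not vanish with the disturbance, whatever controller is used.

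We then find when the second term can be removed. If the input Jacobian turns vectors by at most an angle $\alpha\in(0,\pi/2)$, it suffices that $L\delta<\pi-2\alpha$. If the dynamics are the sum of a state term and an input term, it suffices that $L\delta<\tau^\star$, where $\tau^\star\in[5.4,5.8)$ is defined by a planar variational problem. For $n\ge3$ both thresholds are exact, and we determine the rate at which the radius blows up as they are approached.

**Keywords:** Tube-based MPC, Sampled-Data Control, Non-Affine Systems, Multi-Agent Systems, Input to State Stability (ISS), Lower Bounds.

## 1 Introduction

*Tube-based MPC* plans a trajectory for a disturbance-free model and uses a second controller to keep the real state near the plan [2, 3]. The radius of the resulting tube is subtracted from every state constraint. In *multi-agent navigation*, for example, a communication link must be planned shorter than the sensing range by the radii of two tubes.

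Nikou and Dimarogonas [1] extended this approach from constant input matrices [3] to non-affine agents whose input Jacobian has a positive definite symmetric part. Their Lemma 2 gives a tube around any nominal trajectory, with a radius proportional to the disturbance bound. The gain is computed from two constants of the dynamics, and the ISS proof in [1, Appendix C] rests on this lemma. The lemma concerns feedback that acts continuously, whereas the implementation in [1, Algorithm 2] holds the input over each sampling interval. We ask how much of the lemma survives the hold if the feedback law may be redesigned freely.

The literature on *sampled-data control* mostly provides sufficient conditions. Sampled-data tubes for linear systems are designed in [4]. The works [5, 6, 7] give conditions under which nonlinear stability or ISS estimates persist under fast enough sampling. The closest necessary condition is the pathological sampling of Kalman, Ho and Narendra [8], by which a fully actuated linear system with Lipschitz constant $L$ can lose controllability at the period $2\pi/L$. The same number is Yorke's lower bound for the period of an orbit of an $L$-Lipschitz vector field [9]. Xue and Guo [10] proved an impossibility theorem in terms of $L\delta$ for scalar systems, where the obstruction is that the drift is unknown. Exact gain regions for uncertain non-affine systems under continuous PI and PID control were found recently by Zhao [11]. To our knowledge, the optimal tube radius under a hold has not been determined for the class of [1].

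Our obstructions arise along moving nominal trajectories, with the model known exactly and at periods below $2\pi/L$. The contributions are the following.

- For the class of [1], with $n\ge2$ and $L\delta\le5$, we give matching upper and lower bounds on the worst-case tube radius. The lower bound does not vanish with the disturbance. We also construct a single planar agent, on an unbounded workspace, for which this happens at every rational sampling period.
- For two subclasses and $n\ge3$, we find the exact value of $L\delta$ at which tubes proportional to the disturbance cease to exist. One subclass contains the systems with constant input matrix, and its threshold is strictly smaller than $2\pi$.

Section 2 collects notation and preliminaries, and Section 3 formulates the problem. Section 4 contains the results, Section 5 compares them with the design of [1], and Section 6 concludes. The longer proofs are in the appendices.

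## 2 Notation and Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, and $e_1,\dots,e_n$ for the canonical basis. The plane spanned by $e_1,e_2$ is identified with $\mathbb C$, and $p^*$ is the conjugate of $p$. The matrix $S$ is defined by $S\xi=(-\xi_2,\xi_1,0,\dots,0)^\top$. Unless stated otherwise, $c$ and $C$ denote positive absolute constants whose values may change.

**Definition 1.** Fix a smooth, concave, nondecreasing function $\varsigma$ on $[0,\infty)$ that equals the identity on $[0,1]$ and is constant on $[2,\infty)$. For $r>0$, the *smooth saturation* is
$$\operatorname{sat}_r(\xi):=r\,\varsigma(\|\xi\|/r)\,\xi/\|\xi\|,\qquad \operatorname{sat}_r(0):=0.$$

It is the identity for $\|\xi\|\le r$, and $\min\{\|\xi\|,r\}\le\|\operatorname{sat}_r(\xi)\|\le2r$. Its Jacobian is symmetric, with eigenvalues in $[0,\min\{1,2r/\|\xi\|\}]$.

**Property 1** ([12]).

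1. A $C^1$ map of $\mathbb R^n$ into itself whose Jacobian has a uniformly positive definite symmetric part is a homeomorphism onto $\mathbb R^n$.
2. A continuous map $\Phi:\mathbb R^n\to\mathbb R^n$ with $\xi^\top\Phi(\xi)>0$ on a sphere centered at the origin has a zero.

**Definition 2.** An absolutely continuous curve $p$ on $[0,T]$ is *admissible* if $\|p(0)\|=1$ and $\|\dot p\|\le\|p\|$ almost everywhere. Put
$$\mu(T):=\inf_p\int_0^Tp(0)^\top p(t)\,dt,\qquad \tau^\star:=2\inf\{T>0:\mu(T)<0\},$$
where $p$ ranges over the admissible curves in $\mathbb R^2$.

**Lemma 1.** *We have $5.4\le\tau^\star<5.8$. Moreover, if $0<\tau<\tau^\star$, then every admissible curve $p:[0,\tau/2]\to\mathbb R^n$ satisfies*
$$\int_0^{\tau/2}p(0)^\top p(t)\,dt\ge\frac{\tau(\tau^\star-\tau)}{360}.$$

*Proof.* See Appendix A. ∎

## 3 Problem Formulation

### 3.1 System Model

The agents of [1] are coupled only through their constraints, and each has its own tube. We therefore omit the agent index and consider
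$$\dot x=f(x,u)+w(t),\qquad x,u\in\mathbb R^n,\qquad\|w(t)\|\le\widetilde w,\tag{1}$$
with measurable $w$. Write $J:=\partial f/\partial u$.

**Assumption 1.** The function $f$ is $C^1$, $f(0,0)=0$, and $\|\partial f/\partial x\|\le L$ on $\mathbb R^n\times\mathbb R^n$, where $L>0$.

**Assumption 2.** There is $\underline J>0$ such that $\xi^\top J(x,u)\xi\ge\underline J\|\xi\|^2$ for all $x,u,\xi\in\mathbb R^n$.

These are the hypotheses of [1] with unrestricted state and input sets. The stabilizability assumed there is automatic, since $J$ is invertible. We denote the class of such dynamics by $\mathcal F$ and consider two subclasses.

- For $0<\alpha<\pi/2$, the *angle-bounded* class $\mathcal F_\alpha$ consists of those $f$ for which the angle between $\xi$ and $J(x,u)\xi$ never exceeds $\alpha$.
- The *separable* class $\mathcal F_{\rm sep}$ consists of those of the form $f(x,u)=F(x)+G(u)$.

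### 3.2 Objectives

Let $\delta>0$ be the sampling period, and put $t_k:=k\delta$ and
$$\tau:=L\delta.$$
A *nominal trajectory* solves $\dot{\overline x}=f(\overline x,\overline u_k)$ on each interval $[t_k,t_{k+1})$, for some constant inputs $\overline u_k$. Its *speed* is $\sup_t\|\dot{\overline x}(t)\|$.

As in [1, Algorithm 2], the real agent starts at $x(0)=\overline x(0)$ and receives a constant input $u_k$ on $[t_k,t_{k+1})$. A *controller* is any rule that selects $u_k\in\mathbb R^n$ from $f$, the whole nominal trajectory, and the history of $x$ up to $t_k$. Its objective is to keep the deviation $z:=x-\overline x$ small at all times.

**Definition 3.** For a class $\mathcal C\subseteq\mathcal F$ and $V>0$, the *optimal tube radius* is
$$\rho^\star(\mathcal C):=\sup_{f,\ \overline x}\ \inf_{\text{controllers}}\ \sup_w\ \sup_{t\ge0}\|z(t)\|,$$
where $f\in\mathcal C$ and $\overline x$ has speed at most $V$.

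**Definition 4.** A pair $(f,\overline x)$ has the *floor* $\rho>0$ if, for every $\widetilde w>0$, there is a disturbance bounded by $\widetilde w$ under which every input sequence gives $\|z(t)\|>\rho$ at some time.

A floor binds even a controller that knows the disturbance in advance. It excludes every estimate $\|z(t)\|\le\gamma(\sup_s\|w(s)\|)$ with $\gamma$ of class $\mathcal K$, which is the estimate used in [1, Appendix C]. Input constraints cannot remove a floor.

**Remark 1.** Rescaling time, state and input preserves the three classes, as well as $\tau$, $\widetilde w/V$, $\rho/(V\delta)$ and $\sup\|J\|/\underline J$. An example for one choice of $\delta,V,\underline J$ therefore gives one for every choice. A planar example extends to $n>2$ by appending integrators.

### 3.3 Problem Statement

**Problem 1.** Determine $\rho^\star(\mathcal F)$. For $\mathcal F_\alpha$ and $\mathcal F_{\rm sep}$, determine the sampling periods for which the optimal radius is at most a multiple of $\widetilde w$, uniformly over nominal trajectories.

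## 4 Main Results

Section 4.1 designs the controller that gives all our upper bounds. Section 4.2 treats the full class, and Section 4.3 the two subclasses.

### 4.1 Feedback Control Design

Associate with each class a gap $g$ and an offset $E$:

| Class | $g$ | $E$ |
|---|---|---|
| $\mathcal F$ | $\tau^\star-\tau$ | $LV\delta^2$ |
| $\mathcal F_{\rm sep}$ | $\tau^\star-\tau$ | $0$ |
| $\mathcal F_\alpha$ | $\pi-2\alpha-\tau$ | $0$ |

**Lemma 2.** *Let $f$ belong to one of these classes, let $g>0$, and let $\overline x$ have speed at most $V$. For every $k$ and $z_k\in\mathbb R^n$ there is $\nu\in\mathbb R^n$ such that the solution of*
$$\dot{\hat x}=f(\hat x,\overline u_k+\nu),\qquad\hat x(t_k)=\overline x(t_k)+z_k,$$
*satisfies $\hat x(t_{k+1})=\overline x(t_{k+1})$ and*
$$\max_{[t_k,t_{k+1}]}\|\hat x-\overline x\|+\underline J\delta\|\nu\|\le C\,\frac{\|z_k\|+E}{g}.$$

*Proof.* See Appendix B. ∎

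The controller is of deadbeat type. At time $t_k$ it measures $z_k=z(t_k)$, selects $\nu$ as in Lemma 2, and holds $u_k=\overline u_k+\nu$. It needs no communication between agents.

By Gronwall's inequality, $\|x-\hat x\|\le e^\tau\widetilde w\delta$ on each interval. Hence $\|z(t_k)\|\le e^\tau\widetilde w\delta$ for every $k$. Since $\tau,g<6$, Lemma 2 yields
$$\sup_t\|z(t)\|+\underline J\delta\,\sup_k\|u_k-\overline u_k\|\le C\,\frac{\widetilde w\delta+E}{g}.\tag{2}$$
This bounds the tightening of both the state and the input constraints.

### 4.2 The Optimal Tube Radius

The offset $LV\delta^2$ in (2) may look like an artifact of the proof, since for $\widetilde w=0$ the nominal inputs give $z\equiv0$. The next example shows that it is needed for every $\widetilde w>0$.

**Lemma 3.** *Let $n=2$, $\delta=2\pi$ and $0<\varepsilon\le1/300$. There is a smooth $f$ that satisfies Assumptions 1 and 2 with $L=4\varepsilon$ and $\underline J=\varepsilon/4$, and for which:*

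1. *$\|J\|\le7$, and $f(x,u)-\varepsilon u$ is bounded;*
2. *$\overline x(t)=te_1$ is a nominal trajectory with constant input;*
3. *$(f,\overline x)$ has the floor $\varepsilon/2400$, produced by constant disturbances.*

*Proof.* See Appendix C. ∎

In this example the input Jacobian oscillates along the path. As a result, a held correction has no first-order effect, over one period, on a suitably defined along-track error. The second-order effect has a fixed sign, so an arbitrarily small disturbance of that sign accumulates. Sign-definite quadratic drifts are a known obstruction to local controllability; see [13]. Here the direction on which the drift acts is made uncontrollable by the hold.

**Theorem 1.** *Let $n\ge2$, $L\delta\le5$ and $\widetilde w,V>0$. Then*
$$c\,(\widetilde w\delta+LV\delta^2)\le\rho^\star(\mathcal F)\le C\,(\widetilde w\delta+LV\delta^2).$$
*Moreover, some smooth $f\in\mathcal F$ has the floor $cLV\delta^2$ along a straight nominal trajectory of speed $V$.*

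*Proof.* The upper bound is (2), because $g\ge0.4$ by Lemma 1.

Apply Lemma 3 with $\varepsilon=\min\{\tau,1\}/300$. Its Lipschitz constant times its sampling period is $8\pi\varepsilon\le\tau$. By Remark 1, we obtain a member of $\mathcal F$ with the floor
$$\frac{\varepsilon V\delta}{4800\pi}=c\min\{\tau,1\}V\delta.\tag{3}$$
For $\tau\le5$ this is at least a constant multiple of $LV\delta^2$.

Finally, take $f=\underline Ju$ and $\overline x\equiv0$. The input $u_0$ is the same for the two disturbances $\pm\widetilde we_1$, so one of them gives $\|z(\delta)\|\ge\widetilde w\delta$. The larger of the two lower bounds is at least half their sum. ∎

The dynamics in Theorem 1 depend on $\delta$. On an unbounded workspace, one agent suffices for a dense set of periods.

**Corollary 1.** *Let $n=2$ and $L,\underline J>0$. There is a smooth $f\in\mathcal F$ such that, for every rational $\delta>0$, some straight nominal trajectory of unit speed has a floor.*

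*Proof.* Enumerate the periods as $\delta_j$. The construction behind (3) works for every $\tau>0$. For each $j$ it gives dynamics $4\underline Ju+b_j(x,u)$ with constants $L/2$ and $\underline J$, with $\|b_j\|\le M_j<\infty$, and with a floor along $te_1$.

Choose points $a_j\to\infty$ and smooth functions $\theta_j:\mathbb R\to[0,1]$ with disjoint, locally finite supports in $(0,\infty)$. Require that $|\theta_j'|\le L/(2M_j)$, and that $\theta_j=1$ on an interval centered at $a_j$ whose radius exceeds the $j$-th floor. Put
$$f(x,u):=4\underline Ju+\sum_j\theta_j(x_2)\,b_j(x-a_je_2,u).$$
Assumption 1 holds by the bound on $\theta_j'$. Assumption 2 holds because it is preserved by convex combinations. On a neighborhood of the tube around $te_1+a_je_2$, the function $f$ is a translate of the $j$-th example. ∎

**Remark 2.** The restriction $n\ge2$ is necessary. For $n=1$, the radius is at most a multiple of $\widetilde w$ for every $\delta$, as noted at the end of Appendix B.

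### 4.3 Sharp Sampling Thresholds

**Theorem 2.** *Let $(\mathcal C,\tau_c)$ be either $(\mathcal F_\alpha,\pi-2\alpha)$ with $0<\alpha<\pi/2$, or $(\mathcal F_{\rm sep},\tau^\star)$. Let $n\ge3$ and $\widetilde w>0$.*

1. *If $L\delta<\tau_c$, then*
$$\frac{\widetilde w\delta}{\tau_c-L\delta}\le\sup_{V>0}\rho^\star(\mathcal C)\le C\,\frac{\widetilde w\delta}{\tau_c-L\delta}.$$
*The upper bound holds in every dimension.*
2. *If $L\delta=\tau_c$, then $\sup_{V>0}\rho^\star(\mathcal C)=\infty$.*
3. *If $L\delta>\tau_c$, then for every $V>0$ some smooth $f\in\mathcal C$ has the floor $c'V\delta$ along a nominal trajectory of speed at most $V$. The constant $c'>0$ does not depend on $V$.*

*For $\mathcal F_{\rm sep}$, all the lower bounds hold already for dynamics of the form $F(x)+\underline Ju$.*

*Proof.* The proof has two parts.

**Upper bound:** This is (2) with $E=0$.

**Lower bounds:** These are proved in Appendix D. ∎

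A bound on the input Jacobian also restores proportional tubes, at periods inversely proportional to that bound.

**Corollary 2.** *Let $n\ge2$ and $\kappa>1$, and let $\mathcal C$ consist of those $f\in\mathcal F$ with $\|J\|\le\kappa\underline J$. If $L\delta\le1/\kappa$, then $\rho^\star(\mathcal C)\le C\kappa\widetilde w\delta$ for every $V$. There is an absolute constant $C'$ such that, if $L\delta\ge C'/\kappa$, some member of $\mathcal C$ has a floor along some nominal trajectory.*

*Proof.* We have $\mathcal C\subseteq\mathcal F_\alpha$ with $\cos\alpha=1/\kappa$, and then $\pi-2\alpha\ge2/\kappa$. The first claim follows from (2).

If $\kappa\ge8400$, Lemma 3 with $\varepsilon=28/\kappa$ gives a floor whenever $\tau\ge224\pi/\kappa$. If $\kappa<8400$, a sufficiently large $C'$ forces $\tau\ge2\pi$, and pathological sampling [8] applies. Indeed, take $f=(2\pi/\delta)Sx+\underline Ju$, $\overline x\equiv0$ and $w(t)=\widetilde we^{2\pi it/\delta}$. The planar part of $z(t_k)$ is then $k\delta\widetilde w$ for every input sequence. ∎

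## 5 Examples

**The agents simulated in [1].** These agents are separable, with $G(u)=(2u_1,\ u_2+0.1u_2^3)^\top$ and $\underline J=1$. The Jacobian of their drift has norm below $3.6$ on the workspace $[-5,5]^2$. This remains true on $\mathbb R^2$ if the term $x_1^2$ is continued along its tangents for $|x_1|>5$. By Theorem 2, the controller of Section 4.1 gives a tube proportional to $\widetilde w$ for every $\delta<1.5$, provided the input set accommodates the correction in (2). The period $\delta=0.1$ used in [1] is well inside this range.

**The proportional law under a hold.** Apply the law $u_k=\overline u_k-k_0z(t_k)$ of [1] to the planar system
$$\dot x=Lx+\underline J\big(1+i\sqrt{\kappa^2-1}\big)u+w,$$
which has $\|J\|=\kappa\underline J$. Over one period, the deviation is multiplied by $e^\tau-h(1+i\sqrt{\kappa^2-1})$, where $h=k_0\underline J(e^\tau-1)/L$ is real. This factor has modulus at least $e^\tau\sqrt{1-\kappa^{-2}}$. A constant disturbance therefore makes $z$ unbounded, for every gain $k_0$, as soon as
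$$L\delta>-\tfrac12\log(1-\kappa^{-2}).$$
The right-hand side is asymptotic to $1/(2\kappa^2)$. By Corollary 2, redesigning the feedback extends the admissible range of $L\delta$ to order $1/\kappa$, and no design extends it beyond that order.

## 6 Conclusions and Future Research

With held inputs, $n\ge2$ and $L\delta\le5$, the best worst-case tube for the class of [1] has radius of order $\widetilde w\delta+LV\delta^2$. For the angle-bounded and separable subclasses, the second term disappears below thresholds that are exact for $n\ge3$.

The lower bounds concern tubes around nominal trajectories that keep moving. They do not contradict the continuous-feedback lemma of [1], and they do not exclude ISS with respect to a fixed goal. The upper bounds use the model and the global form of the assumptions. We have not optimized the absolute constants. The exact thresholds for $n=2$, and whether $\tau^\star$ has a closed form, remain open.

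# Appendices

## A Proof of Lemma 1

We may take $p(0)=e_1$. Replacing a curve in $\mathbb R^n$ by $(p_1,\|p-p_1e_1\|)$ preserves its norm and does not increase its speed. It therefore suffices to treat planar curves.

**Upper bound.** The curve $p(t)=\exp(e^{i\pi/3}t)$ is admissible, and
$$\int_0^Tp_1\,dt=e^{T/2}\cos\Big(\frac{\sqrt3\,T}2-\frac\pi3\Big)-\frac12.$$
At $T=2.9$ this is less than $4.27\cdot0.107-0.5<0$. By continuity, $\tau^\star<5.8$.

**Lower bound.** Put $T_0:=2.7$, and let $p$ be admissible on $[0,T]$ with $T\le T_0$. Set $q(t):=p(T-t)$ and $A:=-q\dot q^\top/\|q\|^2$, so that $\|A\|\le1$. Let $\dot z=Az+e_1$ with $z(0)=0$. Then $\frac d{dt}(q^\top z)=q_1$, which gives
$$\int_0^Tp_1\,dt=z_1(T).$$
We prove $z_1(T)>0$ by enclosing $z$ in a moving disc, in the manner of ellipsoidal calculus [14].

Let $Z(\sigma)=\sum_jd_j\sigma^j$ be the entire solution of $\sigma Z''+Z'=(1-T_0^2\sigma/4)Z$ with $Z(0)=1$. Its coefficients satisfy
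$$d_0=d_1=1,\qquad(j+1)^2d_{j+1}=d_j-1.8225\,d_{j-1}.$$
To within $10^{-6}$,
$$(d_2,\dots,d_7)=(-0.205625,\ -0.225347,\ 0.009338,\ 0.016801,\ -0.000006,\ -0.000625).$$
By the recurrence, $\Sigma:=\sum_{j\ge6}j|d_j|$ satisfies
$$\Sigma\le6|d_6|+7|d_7|+\Big(\frac1{56}+\frac{1.8225}{48}\Big)\Sigma,$$
so $\Sigma<0.005$. The quartic $\sum_{j=1}^5jd_j\sigma^{j-1}$ is concave on $[-1,1]$ and exceeds $0.03$ at both endpoints. Hence $Z'>0$ on $[-1,1]$. Also $Z(-1)>0.012-\Sigma>0$, so $Z>0$ on $[-1,1]$.

For $0\le t\le T_0$ define
$$a(t):=t\,\frac{Z'(t/T_0)}{Z(t/T_0)},\qquad b(t):=t\,\frac{Z'(-t/T_0)}{Z(-t/T_0)},\qquad s(t):=\frac{T_0t}2.$$
For $t>0$ we have $a>0$, and the equation for $Z$ gives
$$\dot a=1-\frac{s^2+a^2}{2s},\qquad\dot b=1+\frac{s^2+b^2}{2s}.$$
The center $m:=(a+b)/2$ and the radius $R:=(b-a)/2$ therefore satisfy $\dot m=1+mR/s$ and $\dot R=(s^2+m^2+R^2)/(2s)$. In particular $R\ge0$. For every unit vector $\xi$,
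$$\|me_1+R\xi\|\le\frac{s^2+\|me_1+R\xi\|^2}{2s}=\dot R+(\dot m-1)\xi_1.$$

Let $D:=\|z-me_1\|-R$. Where $D>0$, write $z=me_1+(R+D)\xi$ with $\|\xi\|=1$. Then, almost everywhere on that set,
$$\dot D\le(1-\dot m)\xi_1+\|z\|-\dot R\le D.$$
Since $D(0)=0$, it follows that $D\le0$. Thus $z_1(T)\ge m(T)-R(T)=a(T)>0$, and $\tau^\star\ge5.4$.

**The quantitative estimate.** Put $T=\tau/2$, $T^\star=\tau^\star/2<3$ and $I=\int_0^Tp_1\,dt\ge0$. We must show that $I\ge T(T^\star-T)/90$. On $[0,1/2]$ we have $p_1(t)\ge2-e^t\ge1/3$. This settles the case $T\le1/2$. The case $I\ge1/12$ is also immediate.

In the remaining case $\int_{1/2}^Tp_1\,dt<-1/12$, so $p_1<-1/30$ at some time. Pausing the curve there for any duration greater than $30I$ gives an admissible curve with a negative integral. Hence $T+30I\ge T^\star$, and the claim follows from $T<3$. ∎

## B Proof of Lemma 2

Shift the interval to $[0,\delta]$ and write $\overline u=\overline u_k$. Given $\nu$, solve $\dot{\hat x}=f(\hat x,\overline u+\nu)$ forward from $\overline x(0)+z_k$ on the first half of the interval. Solve it backward from $\overline x(\delta)$ on the second half. Let $\zeta:=\hat x-\overline x$, and let
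$$\Delta(\nu):=\zeta(\tfrac\delta2^-)-\zeta(\tfrac\delta2^+)$$
be the mismatch at the midpoint. It is continuous in $\nu$, and we seek a zero.

On each half $\dot\zeta=A(t)\zeta+b(t)$, where
$$A(t):=\int_0^1\frac{\partial f}{\partial x}(\overline x+s\zeta,\overline u+\nu)\,ds,\qquad b(t):=f(\overline x(t),\overline u+\nu)-f(\overline x(t),\overline u).$$
By the assumptions, $\|A\|\le L$ and $\|b\|\ge\underline J\|\nu\|$. For a unit vector $\xi$, let $\dot p=-A^\top p$ with $p(\delta/2)=\xi$. Then $e^{-\tau/2}\le\|p\|\le e^{\tau/2}$. Integrating $\frac d{dt}(p^\top\zeta)=p^\top b$ over both halves gives
$$\xi^\top\Delta(\nu)=p(0)^\top z_k+\int_0^\delta p^\top b\,dt.\tag{4}$$

For each class we choose a homeomorphism $\Theta$ of $\mathbb R^n$ with $\Theta(0)=0$. We then show that, for $\nu\ne0$ and $\xi=\Theta(\nu)/\|\Theta(\nu)\|$,
$$\xi^\top\Delta(\nu)\ge cg\int_0^\delta\|b\|\,dt-C(\|z_k\|+E).\tag{5}$$

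**The class $\mathcal F_\alpha$.** Take $\Theta(\nu)=\nu$. The vector $b(t)=\int_0^1J(\overline x(t),\overline u+s\nu)\nu\,ds$ lies in the convex cone of half-angle $\alpha$ around $\xi$. The direction of $p$ turns at rate at most $L$, so it stays within the angle $\tau/2$ of $\xi$. Therefore
$$p^\top b\ge e^{-\tau/2}\cos(\alpha+\tau/2)\|b\|=e^{-\tau/2}\sin(g/2)\|b\|,$$
and (5) follows from (4).

**The classes $\mathcal F$ and $\mathcal F_{\rm sep}$.** Take $\Theta(\nu)=b(\delta/2)$, which is a homeomorphism by Property 1. In the separable case $b$ is constant. In general $\|b(t)-\Theta(\nu)\|\le2LV|t-\delta/2|$. In both cases,
$$\int_0^\delta\|b-\Theta(\nu)\|\,dt\le E.$$
After time is rescaled by $L$, each half of $p$, traversed from the midpoint, is admissible. Lemma 1 gives $\int_0^\delta\xi^\top p\,dt\ge g\delta/180$. Consequently,
$$\int_0^\delta p^\top b\,dt\ge\frac{g\delta}{180}\|\Theta(\nu)\|-e^{\tau/2}E\ge\frac g{180}\int_0^\delta\|b\|\,dt-CE,$$
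which proves (5).

**Conclusion.** The right-hand side of (5) is positive when $\|\Theta(\nu)\|$ is large. By Property 1, $\Delta\circ\Theta^{-1}$ has a zero. At the corresponding $\nu$, (5) gives
$$\underline J\delta\|\nu\|\le\int_0^\delta\|b\|\,dt\le C\,\frac{\|z_k\|+E}g,$$
which also holds trivially if $\nu=0$. Now $\zeta$ is continuous and $\zeta(\delta)=0$. Gronwall's inequality, applied backward, yields $\|\zeta\|\le e^\tau\int_0^\delta\|b\|\,dt$. ∎

For $n=1$ and $\xi=\operatorname{sign}\nu$, both $p$ and $b$ keep the sign of $\nu$. Thus $pb\ge e^{-\tau/2}|b|$ for every $\tau$. The same argument then gives Remark 2, with a constant depending on $\tau$.

## C Proof of Lemma 3

**The dynamics.** Put $K:=300$, $r:=\varepsilon/(8K)$ and $y:=\varepsilon\operatorname{sat}_{1/2}(x_2)$. Define
$$\begin{aligned}\phi(x,\nu):={}&\Big[1-y\cos x_1+K\big(y^2+\|\operatorname{sat}_r(\nu)\|^2\big)\Big]e_1+\varepsilon\nu\\&-2\sin x_1\,S\operatorname{sat}_{4r}(\nu)+4\big(\operatorname{sat}_1(\nu)-\operatorname{sat}_r(\nu)\big).\end{aligned}\tag{6}$$
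Then $\phi-\varepsilon\nu$ is bounded, and
$$\|\partial\phi/\partial x\|\le\sqrt2\,\varepsilon+2K\varepsilon^2+16r\le4\varepsilon,\qquad\|\partial\phi/\partial\nu\|\le4Kr+\varepsilon+2+4\le7.$$

Consider the quadratic form of $\partial\phi/\partial\nu$ on unit vectors. The first line of (6) contributes at least $\varepsilon-4Kr=\varepsilon/2$. The second line contributes:

- at least $0$ if $\|\nu\|\le4r$, because $S$ is skew;
- at least $-2+4(1-\frac12)=0$ if $4r\le\|\nu\|\le1$;
- at least $-16r-8r\ge-\varepsilon/4$ if $\|\nu\|\ge1$.

The form is therefore at least $\varepsilon/4$. By Property 1 there is $\overline u$ with $\phi(0,-\overline u)=0$. Set $f(x,u):=\phi(x,u-\overline u)$. Assumptions 1 and 2 hold, and the constant input $\overline u$ generates $\overline x(t)=te_1$.

Given $\widetilde w>0$, take $w\equiv w_0e_1$ with $0<w_0\le\min\{\widetilde w,\varepsilon r\}$. Suppose that some input sequence keeps $\|z\|\le r$ for all time. Fix a sampling interval and write $\nu=u_k-\overline u$.

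**Step 1: the correction is small.** By the Lipschitz bound, $\dot z$ differs from $\phi(\overline x(t),\nu)-e_1$ by at most $5\varepsilon r$. The latter is a constant vector minus $2\sin t\,S\operatorname{sat}_{4r}(\nu)$. Subtracting the integrals over the two halves of the interval gives
$$8\|\operatorname{sat}_{4r}(\nu)\|\le4r+10\pi\varepsilon r\le8r.$$
Hence $\|\nu\|\le r$, and every saturation in (6) acts as the identity. Thus
$$\begin{aligned}\dot z_1&=-y\cos x_1+\varepsilon\nu_1+2\nu_2\sin x_1+K(y^2+\|\nu\|^2)+w_0,\\ \dot y&=\varepsilon^2\nu_2-2\varepsilon\nu_1\sin x_1.\end{aligned}$$

**Step 2: a bounded quantity increases in every period.** Let $h:=z_1+y\sin x_1$. Since $\dot x_1=1+\dot z_1$,
$$\dot h=\big[\varepsilon\nu_1\cos2x_1+(2+\varepsilon^2)\nu_2\sin x_1\big]+y\dot z_1\cos x_1+K(y^2+\|\nu\|^2)+w_0.\tag{7}$$
Let $N:=\|\nu\|+\max|y|$, the maximum being over the interval. Then $N\le2r$, and $|\dot z_1|\le3N+w_0$. The variation of $y$ over the interval is at most $6\pi\varepsilon\|\nu\|\le\|\nu\|$. Hence, at every time in the interval,
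$$N^2\le(|y|+2\|\nu\|)^2\le5(y^2+\|\nu\|^2).$$

The bracket in (7) is $3N$-Lipschitz in $x_1$. Its mean over the interval is zero if $x_1(t)$ is replaced by $t+z_1(t_k)$, and this replacement changes $x_1$ by at most $2\pi(3N+w_0)$. Therefore
$$\begin{aligned}\frac{h(t_{k+1})-h(t_k)}{2\pi}&\ge-(6\pi+1)N(3N+w_0)+\frac K5N^2+w_0\\&\ge(1-20N)w_0\ge\frac{w_0}2.\end{aligned}$$
So $h(t_k)\to\infty$, which contradicts $|h|\le2r$. Thus $r=\varepsilon/2400$ is a floor. ∎

## D Lower Bounds of Theorem 2

By Remark 1 we take $\delta=1$ and $V=2$, so that $L=\tau$. Fix $\tau'>\tau_c$ and $\lambda\in(0,1]$ with $\lambda\tau'<\tau$. We prove the following.

**Statement.** *There are a smooth $f\in\mathcal C$, a nominal trajectory of speed at most $2$, and $\rho_0>0$, all independent of $\widetilde w$, such that no controller guarantees $\|z\|\le\rho$ when*
$$0<\rho\le\rho_0\qquad\text{and}\qquad(1-\lambda)\tau'\rho<\widetilde w.$$
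*If $\lambda=1$, then $\rho_0$ is a floor.*

In the original units, the two conditions read $\rho\le\rho_0V\delta/2$ and $(1-\lambda)\tau'\rho<\widetilde w\delta$. If $\tau>\tau_c$, take $\tau'\in(\tau_c,\tau)$ and $\lambda=1$ to obtain part 3. If $\tau\le\tau_c$, let $V\to\infty$, and then let $\tau'\downarrow\tau_c$ and $\lambda\tau'\uparrow\tau$. This gives parts 1 and 2.

**Step 1: a direction that held inputs do not affect.** We construct smooth $2$-periodic functions $p:\mathbb R\to\mathbb C\setminus\{0\}$ and $\beta:\mathbb R\to\mathbb C$ with
$$|\dot p|\le\tau'|p|,\qquad\int_k^{k+1}p^*\beta\,dt=0\quad(k\in\mathbb Z).\tag{8}$$
Near every multiple of $1/2$, $p$ will be constant and $\beta$ will equal $1$. We first find $p_0,\beta_0$ on $[0,1/2]$ with $p_0(0)=1$ and $\operatorname{Re}\int_0^{1/2}p_0^*\beta_0\,dt=0$.

For $\mathcal F_{\rm sep}$, put $\beta_0\equiv1$. Definition 2 and a change of time scale give $\zeta:[0,1/2]\to\mathbb C$ with
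$$\zeta(0)=0,\qquad|\dot\zeta|\le\tau',\qquad\operatorname{Re}\int_0^{1/2}e^\zeta\,dt<0.$$
By approximation in $L^1$, we may assume that $\dot\zeta$ is smooth and compactly supported in $(0,1/2)$. The intermediate value theorem gives $\theta\in(0,1)$ for which $p_0:=e^{\theta\zeta}$ has the required property.

For $\mathcal F_\alpha$, choose $\psi_1$ and $\alpha'$ with
$$\frac\pi2-\alpha<\psi_1<\min\Big\{\frac{\tau'}2,\frac\pi2\Big\},\qquad\frac\pi2-\psi_1<\alpha'<\alpha.$$
Let $\psi$ increase smoothly from $0$ to $\psi_1$, with $\dot\psi\le\tau'$ and with $\psi$ constant near both endpoints. Put $p_0:=e^{i\psi}$ and $\beta_0:=1+\varphi e^{-i\alpha'}$. Here $\varphi\ge0$ is a smooth bump supported in the part of $(0,1/2)$ where $\psi=\psi_1$. Then
$$\operatorname{Re}(p_0^*\beta_0)=\cos\psi+\varphi\cos(\psi_1+\alpha').$$
The last cosine is negative, so a suitable height of $\varphi$ makes the integral zero. Note that $\operatorname{Re}\beta_0\ge1$ and $|\arg\beta_0|\le\alpha'$.

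In both cases set $(p,\beta)(\frac12+t):=(p_0,\beta_0)(t)$ and $(p,\beta)(\frac12-t):=(p_0^*,\beta_0^*)(t)$. Extending evenly and $2$-periodically gives (8).

**Step 2: the dynamics.** The coordinate $\sigma:=x_3$ serves as a clock, and $y$ denotes the planar part of $x$. A controller could evade (8) by running slightly ahead of or behind schedule. To prevent this, we let the nominal clock alternate between two speeds.

Let $v_k=1$ for even $k$ and $v_k=1/2$ for odd $k$. Let $\overline\sigma$ be the continuous function with $\overline\sigma(0)=0$ and slope $v_k$ on $[k,k+1]$, for $k\in\mathbb Z$. Call the points $\sigma_k:=\overline\sigma(k)$ *nodes*. Define
$$P:=p\circ\overline\sigma^{-1},\qquad H:=\dot p\circ\overline\sigma^{-1},\qquad B:=\big((\operatorname{Re}\beta)I_n+(\operatorname{Im}\beta)S\big)\circ\overline\sigma^{-1}.$$
These functions are periodic, and they are smooth because $p$ and $\beta$ are constant near the integers.

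Choose $\eta\in(0,1/20)$ such that $P$ is constant and $B=I_n$ within $4\eta$ of each node. Choose two smooth periodic functions as follows.

- The function $\omega$ takes values in $[0,1]$. It vanishes within $2\eta$ of the nodes and equals $1$ at distance at least $3\eta$ from them.
- The function $Q$ equals $(-1)^kq(\sigma-\sigma_k)^2$ within $\eta/2$ of $\sigma_k$, and vanishes at distance at least $\eta$ from the nodes. It is scaled, with $q>0$, so that $|Q'|\le\|P\|$ and $|Q''|\le L\|P\|$.

For $0<\varepsilon<1/4$, let $\chi:[0,\infty)\to[0,1]$ be smooth, equal to $1$ near $0$, zero on $[\varepsilon,\infty)$, and such that $|s\chi'(s)|\le\varepsilon$. A slowly varying function of $\log s$ has these properties. Put
$$\Gamma(u):=\sum_{v\in\{1/2,\,1\}}\chi(\|u-ve_3\|)\,(u-ve_3),$$
$$f(x,u):=u+(B(\sigma)-I_n)\Gamma(u)+\frac{P(\sigma)}{\|P(\sigma)\|^2}\Big[Q'(\sigma)-\lambda H(\sigma)^\top\operatorname{sat}_\varepsilon(y)+K\omega(\sigma)\|\operatorname{sat}_\varepsilon(y)\|^2\Big].$$
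The constants are chosen in the order $K$, $\varepsilon$, $\rho_0$, with $K$ specified in Step 5.

We have $f(0,0)=0$. Within $2\eta$ of a node, $\|\partial f/\partial x\|=|Q''|/\|P\|\le L$. Elsewhere $\|\partial f/\partial x\|\le\lambda\tau'+O(\varepsilon)$, which is at most $L$ for small $\varepsilon$.

In the separable case $B\equiv I_n$, so $f=F(x)+u$. In the other case, $J$ is within $O(\varepsilon)$ of a convex combination of $I_n$ and $B(\sigma)$. Such a combination has symmetric part at least $I_n$ and turns vectors by at most $\alpha'<\alpha$. In both cases $f\in\mathcal C$ for small $\varepsilon$, after the input is rescaled.

The inputs $\overline u_k=v_ke_3$ generate the nominal trajectory
$$\overline x(t)=\overline\sigma(t)e_3+\frac{Q(\overline\sigma(t))}{v_k}\,\frac{p(t)}{|p(t)|^2},\qquad t\in[k,k+1],$$
whose speed is at most $2$.

**Step 3: the disturbance.** Suppose that a controller guarantees $\|z\|\le\rho$, with $\rho$ as in the Statement and $\rho_0\le\min\{\eta/2,\varepsilon,1/K\}$. Whenever $\omega(\sigma)\ne0$ or $H(\sigma)\ne0$, the planar part of $\overline x$ is zero. At those times $\|y\|\le\rho$ and $\operatorname{sat}_\varepsilon(y)=y$.

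Choose $w_0\in(0,\rho]$ with $w_0+(1-\lambda)\tau'\rho\le\widetilde w$. Apply the disturbance
$$w=w_0\frac{p(t)}{|p(t)|}-(1-\lambda)\frac{P(\sigma)}{\|P(\sigma)\|^2}H(\sigma)^\top\operatorname{sat}_\varepsilon(y),$$
projected onto the ball of radius $\widetilde w$. The resulting signal is an allowed disturbance, so $\|z\|\le\rho$, and the projection is therefore never active. The state thus evolves as it would with $\lambda=1$ and $w=w_0p/|p|$.

When $\lambda=1$, the disturbance is a fixed function of time. The argument below then applies to every input sequence that keeps $\|z\|\le\rho$, and so it proves a floor.

**Step 4: estimates on one interval.** From now on, $C$ and $C_1$ may depend on $p,\beta,\eta$, but not on $K,\varepsilon,\rho,w_0$ or $k$. On $[k,k+1]$, let $\nu:=u_k-\overline u_k$, and let $\nu_\circ$ be its planar part. Put
$$s_k:=z_3(k),\qquad M_k:=|s_k|+|s_{k+1}|,\qquad N_k:=\Big(\int_k^{k+1}\omega(\sigma)\|y\|^2dt\Big)^{1/2}.$$

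For small $\rho_0$, there is a time window of fixed length around $k+\frac12$ on which $B=I_n$, $H=0$, $Q=0$ and $\omega=1$ along both trajectories. Since $K\|y\|\le1$ there, we have $\|\dot z-\nu\|\le C\|y\|+w_0$ on the window. Integrate $\dot z-\nu$ against a fixed smooth bump of unit mass supported in the window, and integrate by parts. The full vector and its planar part give, respectively,
$$\|\nu\|\le C\rho,\qquad\|\nu_\circ\|\le CN_k+w_0.\tag{9}$$
For small $\rho_0$ it follows that $\Gamma(u_k)=\nu$. Consequently $\dot z_3=B_{33}(\sigma)\nu_3$, with $1\le B_{33}\le C$. Hence $z_3$ is monotone on the interval, and
$$|z_3|\le M_k,\qquad|\dot z_3|\le CM_k.\tag{10}$$

Let $h:=P(\sigma)^\top y$, which is bounded. On the range of $\sigma$ visited during the interval, $H=v_kP'$. Therefore
$$\dot h=\dot z_3P'(\sigma)^\top y+P(\sigma)^\top B(\sigma)\nu_\circ+K\omega(\sigma)\|y\|^2+Q'(\sigma)+w_0\frac{P(\sigma)^\top p(t)}{|p(t)|}.$$
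We integrate the five terms in turn.

1. Since $\omega=1$ wherever $P'\ne0$, (10) shows that the first integral is at least $-CM_kN_k$.
2. By (8), the second integral would vanish if $\sigma$ were replaced by $\overline\sigma$. By (9) and (10), it is at least $-CM_k(N_k+w_0)$.
3. The third integral is $KN_k^2$.
4. Let $a_k$ be the third component of $u_k$. Wherever $Q'(\sigma)\ne0$, we have $\dot\sigma=a_k$. The fourth integral is therefore $(Q_{k+1}-Q_k)/a_k$, where $Q_k:=(-1)^kqs_k^2$.
5. The fifth integral is at least $w_0(p_{\min}-C\rho)$, where $p_{\min}:=\min|p|>0$.

Now use $M_k\le2\rho$ and $KN_k^2-C_1M_kN_k\ge-C_1^2M_k^2/(4K)$. For small $\rho_0$ we obtain
$$h(k+1)-h(k)\ge-\frac{C_1^2}{4K}M_k^2+\frac{Q_{k+1}-Q_k}{a_k}+\frac{w_0p_{\min}}2.\tag{11}$$

**Step 5: summation.** By (9), $|a_k-v_k|\le C\rho$. For small $\rho_0$, the alternating speeds therefore give
$$(-1)^k\Big(\frac1{a_{k-1}}-\frac1{a_k}\Big)\ge\frac12.$$
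Below, $O(1)$ denotes terms bounded independently of $m$. Summation by parts and the definition of $M_k$ yield
$$\sum_{k=0}^{m-1}\frac{Q_{k+1}-Q_k}{a_k}\ge\frac q2\sum_{k=0}^ms_k^2-O(1),\qquad\sum_{k=0}^{m-1}M_k^2\le4\sum_{k=0}^ms_k^2.$$
Choose $K:=2C_1^2/q$. Summing (11) then gives
$$h(m)\ge\frac{m\,w_0\,p_{\min}}2-O(1).$$
This contradicts the boundedness of $h$ and proves the Statement. ∎
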